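\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,microtype,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{topsep=3pt,itemsep=2pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\TPS}{\operatorname{TPS}}
\newcommand{\MMS}{\operatorname{MMS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of a Constant Maximin-Share Guarantee\\
under Truthfulness-in-Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of $m$ indivisible goods to $n$ strategic agents
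with nonnegative additive valuations. Ma, Tao, and Wang (2026) constructed a
truthful-in-expectation, ex-ante envy-free mechanism in which every outcome
gives each agent $1/6$ of her truncated proportional share, and therefore of
her maximin share. For rational inputs, it outputs a lottery over at most
$m(n-1)+1$ allocations in polynomial time. We give a short, self-contained
proof of their entire theorem, with $1/5$ in place of $1/6$. The mechanism
draws a random edge coloring of one bipartite graph. A single observation
about exchanging two colors replaces the popular sets, the totally unimodular
system, and the three-case estimate of the original proof.
\end{abstract}

\section{Introduction}

When indivisible goods are divided among $n$ agents, one cannot promise
everybody a $1/n$ fraction of her total value. The usual substitute is the
\emph{maximin share} (MMS) of Budish~\cite{Bud11}, the value of the worst
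bundle in the agent's best partition into $n$ bundles. Babaioff, Ezra, and
Feige~\cite{BEF22} proposed the \emph{truncated proportional share} (TPS),
which is never smaller than the MMS and is easy to compute.

If valuations are private, the agents must also be willing to reveal them.
Already for two agents, a deterministic truthful mechanism that allocates all
goods can secure only an $O(1/m)$ fraction of the MMS~\cite{ABCM17}. One
therefore turns to lotteries and asks for \emph{truthfulness-in-expectation}
(TIE): no lie should raise an agent's expected value. Fairness is still
required in every outcome. Under TIE, Bu and Tao~\cite{BT25} obtained $1/n$ of
the MMS, and Babaioff, Feige, and Manaker Morag~\cite{BFM26} obtained
$\Omega(1/\log n)$ of the TPS. Ma, Tao, and Wang~\cite{MTW26} then reached a
constant, through a delicate account of the goods that are popular with many
agents. We show that this account can be avoided.

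\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Result & Ex-post fairness & Ex-ante fairness\\
\midrule
Bu and Tao~\cite{BT25} & $1/n$-MMS & envy-free\\
Babaioff, Feige, and Manaker Morag~\cite{BFM26} & $\Omega(1/\log n)$-TPS & proportional\\
Ma, Tao, and Wang~\cite{MTW26} & $1/6$-TPS & envy-free\\
\addlinespace
This work & $1/5$-TPS & envy-free\\
\bottomrule
\end{tabular}
\caption{TIE mechanisms for $n$ agents with nonnegative additive valuations.}
\end{table}

\subsection{Our contribution}

We prove Theorem~1.1 of~\cite{MTW26} with a better constant.

\begin{theorem}[Main theorem]\label{thm:main}
For $n$ agents with nonnegative additive valuations over $m$ indivisible
goods, some TIE and ex-ante envy-free mechanism guarantees
\[
 v_i(A_i)\;\ge\;\frac{\TPS_i}{5}\;\ge\;\frac{\MMS_i}{5}
\]
to every agent $i$ in every allocation $A$ that it selects with positive
probability. If the values are rational and written in binary, its lottery can
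be listed in deterministic polynomial time and consists of at most $m(n-1)+1$
complete allocations.
\end{theorem}

The only results we quote are K\"onig's edge-coloring theorem, the
Birkhoff--von Neumann theorem, and, for the support bound, polynomial-time
linear programming.

\subsection{Technical overview}

As in~\cite{BFM26,MTW26}, we fix truthful marginal probabilities, match agents
to goods at random, and compensate the agents whom the matching does not
satisfy. The difficulty is to compensate them without exceeding the marginals.

\paragraph{Part 1: the fractional rule.}
Each agent nominates her $n$ best goods. If $f_g$ agents nominate $g$, each of
them is entitled to $g$ with probability $1/n$. The remaining probability
$1-f_g/n$ is split equally among all agents and pays for compensation.

\paragraph{Part 2: reservations.}
We encode the nominations in a bipartite graph and color its edges with $n$
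colors. A random color class is a matching that covers exactly $n$ goods and
leaves $g$ free with probability $1-f_g/n$. Suppose that $a_i$ of agent $i$'s
nominated goods are worth less than $\TPS_i/5$. Then she needs compensation
with probability $a_i/n$, and a $1/(2a_i)$ share of \emph{any} set that omits
at most $n+1$ goods is enough for her. The graph is built so that these shares
always sum to at most one.

\paragraph{Part 3: exchanging two colors.}
If the events ``$i$ needs compensation'' and ``$g$ is free'' were independent,
we could give $i$ her share of all free goods, using only half of her
allowance $(1-f_g/n)/n$. They need not be independent, but the dependence can
be blamed on one good. Draw a second color, and follow the path or cycle
through $i$ that alternates between the two colors. It contains at most one
free good, and $i$ gives up that good. For the other free goods, exchanging
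the two colors gives the bound that independence would have given
(Lemma~\ref{lem:switch} and Corollary~\ref{cor:uniform}).

\paragraph{Comparison with the original proof.}
The proof in~\cite{MTW26} truncates each agent's high-good probabilities,
orders the goods by popularity, and selects for each deficient agent a
cheapest eligible prefix of that order. It caps the reservations outside all
prefixes by total unimodularity, and then bounds the cost of the selected
prefix in three cases. We need none of these steps. Every compensation set
omits at most $n+1$ goods, so the ex-post bound is one calculation about a
single agent (Lemma~\ref{lem:value}). The only step we add besides Part~3 is a
one-paragraph derandomization (Lemma~\ref{lem:walk}), used only for the
running time.

\subsection{Related work}

\paragraph{Truthful mechanisms.}
Our fractional rule belongs to the competitive scoring rules of Freeman,
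Witkowski, Vaughan, and Pennock~\cite{FWVP24}. The idea of applying such a
rule to top sets in this problem is due to Ma, Tao, and Wang~\cite{MTW26}; we
change the size of the sets from $n-1$ to $n$ and rescale. We also take from
them the dummy agents and the idea of spreading these agents out by sorting
their shares. From Babaioff, Feige, and Manaker Morag~\cite{BFM26} we take the
deficiency $a_i$, the share $1/(2a_i)$, the filling of unused marginals, and
the support reduction. They obtain $1/4$ of the TPS when deficiencies are
public, and they too discard some leftover goods by comparing two matchings,
which in their case come from cyclic shifts of a picking order. For chores,
Lin, Tao, Wu, and Zhang~\cite{LTWZ26} obtain a constant ex-post MMS ratio
under TIE.

\paragraph{Rounding and colorings.}
Cutting a sorted list into blocks and choosing one element per block is the
rounding of Shmoys and Tardos~\cite{ST93}. Exchanging two colors on a
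component is the classical Kempe switch, and the same operation on pairs of
matchings is standard in the theory of random matchings. Gajjala and
Khan~\cite{GK26} recently used such switches to coordinate missing colors in
weighted edge coloring. The greedy choice in Lemma~\ref{lem:walk} is the one
behind Blackwell approachability~\cite{Bla56} and herding~\cite{Wel09}.

\subsection{Organization of the paper}

After the definitions in Section~\ref{sec:prelim}, Section~\ref{sec:rule}
gives the fractional rule and the value of compensation.
Section~\ref{sec:coloring} constructs the lottery, and Section~\ref{sec:proof}
proves Theorem~\ref{thm:main}. Appendix~\ref{app:poly} treats the running
time.

\section{Preliminaries}\label{sec:prelim}

Let $N=\{1,\ldots,n\}$ be the agents and $M=\{1,\ldots,m\}$ the goods. Agent
$i$ has values $v_i(g)\ge0$, and $v_i(S)=\sum_{g\in S}v_i(g)$. An
\emph{allocation} $A=(A_1,\ldots,A_n)$ partitions all of $M$ into possibly
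empty bundles. A \emph{mechanism} maps reported valuations to a
\emph{lottery}, that is, a distribution over allocations. It is \emph{TIE} if,
whatever the others report, the truthful report maximizes $\E[v_i(A_i)]$ for
each agent $i$. A lottery \emph{implements} a matrix $x$ if
$\Pr[g\in A_i]=x_{ig}$ for all $i$ and $g$. In that case $\E[v_i(A_j)]$ equals
$v_i(x_j):=\sum_g x_{jg}v_i(g)$.

\subsection{Fairness}

A mechanism is \emph{ex-ante envy-free} if $\E[v_i(A_i)]\ge\E[v_i(A_j)]$ for
all $i,j$ at every reported profile $v$. The two shares are
\[
 \MMS_i=\max_A\min_{j\in N}v_i(A_j),\qquad
 \TPS_i=\max\Bigl\{t\ge0:\sum_{g\in M}\min\{v_i(g),t\}=nt\Bigr\}.
\]
If $m<n$, both shares vanish. In that case, and also if $n=1$, handing $M$ to
a uniformly random agent proves Theorem~\ref{thm:main}. From now on,
$m\ge n\ge2$.

Each agent \emph{ranks} the goods by nonincreasing value, breaking ties by
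index. If agent $i$'s values in this order are $w_1\ge\cdots\ge w_m$, then
$\sum_\ell\min\{w_\ell,t\}=\min_{0\le j\le m}\bigl(jt+\sum_{\ell>j}w_\ell\bigr)$.
Comparing each term of the minimum with $nt$ gives
\begin{equation}\label{eq:tps}
 \TPS_i=\min_{0\le j<n}\ \frac1{n-j}\sum_{\ell>j}w_\ell .
\end{equation}
This recovers two facts from~\cite{BEF22}. The TPS is computable in polynomial
time, and $\MMS_i\le\TPS_i$, since at least $n-j$ bundles of any allocation
avoid the $j$ best goods.

\subsection{Two classical tools}

A \emph{coloring} of a multigraph assigns colors from $\{1,\ldots,n\}$ to its
edges so that edges with a common endpoint have different colors. We use the
following results; see~\cite{Sch03}.

\begin{theorem}[K\"onig]\label{thm:konig}
A bipartite multigraph of maximum degree at most $n$ has a coloring, and one
can be found in polynomial time.
\end{theorem}

\begin{theorem}[Birkhoff--von Neumann]\label{thm:bvn}
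Let $B$ be a nonnegative rational matrix whose rows sum to one and whose
columns sum to at most one. There is a random injection from rows to columns
that sends row $r$ to column $g$ with probability $B_{rg}$. Its distribution
can be listed in polynomial time.
\end{theorem}

This form follows from the doubly stochastic one by adding rows that fill up
the columns.

\section{The fractional rule and compensation}\label{sec:rule}

\subsection{The fractional rule}

Let $T_i$ consist of the first $n$ goods in agent $i$'s ranking. A pair
$(i,g)$ with $g\in T_i$ is a \emph{nomination}, and $f_g$ is the number of
nominations of $g$. Define
\begin{equation}\label{eq:x}
 x_{ig}=\frac{\ind[g\in T_i]}{n}+\frac{n-f_g}{n^2}.
\end{equation}
These numbers are nonnegative, and $\sum_i x_{ig}=1$ for every good $g$.

\begin{proposition}\label{prop:truthful}
A mechanism that implements \eqref{eq:x} at every profile is TIE and ex-ante
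envy-free.
\end{proposition}
\begin{proof}
Let $v_i$ be agent $i$'s true valuation, and compute the sets $T_j$ from
arbitrary reports. Then
\[
 v_i(x_i)=\frac{n-1}{n^2}\,v_i(T_i)+\frac{v_i(M)}n
          -\frac1{n^2}\sum_{j\ne i}v_i(T_j).
\]
Her report affects only $T_i$, and the truthful report makes $T_i$ a most
valuable set of $n$ goods. This proves TIE. For that report we also have
$v_i(x_i)-v_i(x_j)=(v_i(T_i)-v_i(T_j))/n\ge0$.
\end{proof}

\subsection{High goods, deficiency, and compensation}

\begin{definition}[High goods, deficiency, and blocks]
A good $g$ is \emph{high} for agent $i$ if $v_i(g)\ge\TPS_i/5$, and \emph{low}
otherwise; we use the same words for a nomination $(i,g)$. Her
\emph{deficiency} $a_i$ is the number of her low nominations, and $k_i=2a_i$.
If $a_i\ge1$, her \emph{blocks} in a set $Q\subseteq M$ are obtained by
listing $Q$ in the order of her ranking, cutting the list into consecutive
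groups of $k_i$ goods, and dropping an incomplete last group.
\end{definition}

\begin{lemma}\label{lem:value}
Suppose $a_i\ge1$ and $|M\setminus Q|\le n+1$. A bundle that contains a good
from each of agent $i$'s blocks in $Q$ is worth at least $\TPS_i/5$ to her.
\end{lemma}
\begin{proof}
Write $a=a_i$ and $k=2a$. Since she has a low good, $\TPS_i>0$, and we scale
her values so that $\TPS_i=5$. Let $w_\ell$ be the value of her $\ell$th good,
with $w_\ell=0$ for $\ell>m$. Then $w_\ell<1$ for $\ell>n-a$, so
\[
 5n=\sum_\ell\min\{w_\ell,5\}\le5(n-a)+(a+k)+\sum_{\ell>n+k}w_\ell,
 \qquad\text{that is,}\qquad \sum_{\ell>n+k}w_\ell\ge k.
\]
Whenever $n+1+jk\le m$, her $j$th block exists and its goods have rank at most
$n+1+jk$. As the sequence $w$ is nonincreasing, the bundle is worth at least
\[
 \sum_{j\ge1}w_{n+1+jk}\ge\frac1k\sum_{\ell>n+k}w_\ell\ge1.\qedhere
\]
\end{proof}

\section{Implementation via edge colorings}\label{sec:coloring}

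\subsection{Reservations}

Give each low nomination $(i,g)$ the \emph{weight} $1/k_i$. List the low
nominations of all agents by nonincreasing weight, and cut the list into
\emph{batches} of $n$; only the last batch may be smaller. For batch $r$,
create two vertices, a \emph{ticket} $t_r$ and a \emph{proxy} $s_r$. The
bipartite multigraph $G$ has the agents and proxies on the left, the goods and
tickets on the right, and the following edges.
\begin{itemize}
\item A high nomination $(i,g)$ gives an edge $ig$.
\item A low nomination $(i,g)$ in batch $r$ gives two edges, $it_r$ and
$s_rg$. We call the first one a \emph{claim} of agent $i$. Thus she has $a_i$
claims.
\item If the last batch $r$ has $n'<n$ nominations, we add $n-n'$ parallel
edges $s_rt_r$.
\end{itemize}
Good $g$ has degree $f_g\le n$, and every other vertex has degree exactly $n$.
Hence $G$ has a coloring by Theorem~\ref{thm:konig}, and in any coloring each
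vertex other than a good has one edge of every color.

Fix a coloring $\chi$. A good is \emph{free} in color $c$ if it has no edge of
that color, and $F_c$ is the set of these goods. Thus $g$ is free in exactly
$n-f_g$ colors. An agent is a \emph{dummy} in color $c$ if her edge of that
color is a claim.

\begin{lemma}\label{lem:class}
For every coloring and every color $c$,
\[
 |M\setminus F_c|=n
 \qquad\text{and}\qquad
 \sum_{i\text{ dummy in color }c}\frac1{k_i}\le1.
\]
\end{lemma}
\begin{proof}
The edges of color $c$ form a matching that covers all agents, proxies, and
tickets. There are as many proxies as tickets, so it covers exactly $n$ goods.

The claims of a batch share a ticket, so at most one of them has color $c$.
The one from the first batch has weight at most $1/2$. The one from any later
batch has weight at most $1/n$ times the total weight of the preceding batch.
Each agent's low nominations weigh at most $1/2$ together, so all batches
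weigh at most $n/2$. The sum is therefore at most $1/2+1/2$.
\end{proof}

\subsection{Compensation sets and the switching lemma}

For colors $c\ne d$, a \emph{$\{c,d\}$-chain} of $\chi$ is a connected
component, with at least one edge, of the subgraph formed by the edges colored
$c$ or $d$. It is a path or cycle whose colors alternate. It contains a left
vertex, so both colors occur on it. \emph{Switching} a chain $C$, that is,
exchanging its two colors, gives a coloring $\chi^C$ in which $C$ is again a
chain.

\begin{definition}[Compensation set]
Let $e$ be a claim with color $c=\chi(e)$, and let $d$ be a color. If $d\ne c$,
let $Q(\chi,e,d)$ be the set of goods in $F_c$ that do not lie on the
$\{c,d\}$-chain through $e$. If $d=c$, let $Q(\chi,e,d)=F_c$.
\end{definition}

\begin{lemma}\label{lem:size}
Every compensation set omits at most $n+1$ goods.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:class}, it suffices to show that a $\{c,d\}$-chain contains
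at most one good of $F_c$. Such a good is an end of the chain, and its edge
there has color $d$. A path between two goods has even length, so its two end
edges cannot both have color $d$.
\end{proof}

We next bound how often a given good is used. For a claim $e$ and a good $g$,
let
\[
 K_{eg}(\chi)=\bigl|\{d:g\in Q(\chi,e,d)\}\bigr|,
 \qquad
 Y_{eg}(\chi)=\ind[\,g\text{ is free in color }\chi(e)\text{ under }\chi\,].
\]

\begin{lemma}[Switching lemma]\label{lem:switch}
For every coloring $\chi$, claim $e$, and good $g$,
\begin{equation}\label{eq:switch}
 K_{eg}(\chi)\le n-f_g+\frac12\sum_{C}\bigl(Y_{eg}(\chi)-Y_{eg}(\chi^C)\bigr),
\end{equation}
where $C$ ranges over all chains of $\chi$, for all pairs of colors.
\end{lemma}
\begin{proof}
Let $c=\chi(e)$, and suppose first that $g\in F_c$. Every term of the sum is
then $0$ or $1$. At least $K_{eg}(\chi)-(n-f_g)$ of the colors $d$ counted by
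$K_{eg}(\chi)$ occur at $g$. For each such $d$, the good $g$ and the edge $e$
lie on two different $\{c,d\}$-chains. Switching either one makes the color of
$e$ occur at $g$. Each such $d$ thus contributes $2$ to the sum, which proves
\eqref{eq:switch}.

Now suppose that $g\notin F_c$. Then $K_{eg}(\chi)=0$, and every term is $0$
or $-1$. Consider a chain whose term is $-1$. It must contain $e$ or $g$, and
its colors must be $\{c,d\}$ for some $d$; otherwise $e$ keeps color $c$ and
$g$ keeps its edge of color $c$. Moreover $g\in F_d$, since otherwise both
colors occur at $g$ before and after the switch. There are at most $2(n-f_g)$
such chains, so the right side of \eqref{eq:switch} is nonnegative.
\end{proof}

Call a distribution over colorings \emph{balanced} if
$\E[K_{eg}(\chi)]\le2(n-f_g)$ for every claim $e$ and good $g$.

\begin{corollary}\label{cor:uniform}
The uniform distribution over all colorings of $G$ is balanced.
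\end{corollary}
\begin{proof}
Average \eqref{eq:switch} over all colorings. The terms for $(\chi,C)$ and
$(\chi^C,C)$ cancel, leaving $\E[K_{eg}(\chi)]\le n-f_g$.
\end{proof}

The spare factor $2$ lets Appendix~\ref{app:poly} replace the uniform
distribution by a list of polynomial length.

\subsection{The mechanism}\label{sec:mechanism}

Given the reports, form $x$ and $G$, and fix a balanced distribution.
\begin{enumerate}
\item \emph{Reserve.} Draw a coloring $\chi$ from this distribution and two
uniform colors $c,d$, all three independently. Each agent who is not a dummy
in color $c$ receives the good at the other end of her edge of color $c$.
\item \emph{Compensate.} Each dummy agent $i$, whose claim of color $c$ is
$e$, forms her blocks in $Q(\chi,e,d)$. Make a matrix with a column for each
good and a row for each block of each dummy agent. A row of agent $i$ has
entry $1/k_i$ at the goods of the block and $0$ elsewhere. Rows sum to one,
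and columns sum to at most one by Lemma~\ref{lem:class}. Draw an injection as
in Theorem~\ref{thm:bvn}, and give each dummy agent the goods assigned to her
blocks. These goods lie in $F_c$, so Step~1 did not use them.
\item \emph{Complete.} Let $y_{ig}$ be the overall probability that $i$
receives $g$ in Steps~1 and~2. Give each unassigned good $g$ to a random
agent, choosing $i$ with probability proportional to $x_{ig}-y_{ig}$.
\end{enumerate}

\section{Proof of the main theorem}\label{sec:proof}

\subsection{Exact marginals}

\begin{proposition}\label{prop:marginals}
Step~3 is well defined, and the resulting lottery implements $x$.
\end{proposition}
\begin{proof}
Each edge has color $c$ with probability $1/n$, so Step~1 gives $g$ to $i$
with probability at most $\ind[g\in T_i]/n$. Step~2 concerns $i$ only if
$a_i\ge1$, and then gives her $g$ with probability at most
\[
 \sum_{\text{claims }e\text{ of }i}
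 \frac{\Pr[\chi(e)=c,\ g\in Q(\chi,e,d)]}{k_i}
 =\sum_{\text{claims }e\text{ of }i}\frac{\E[K_{eg}(\chi)]}{2a_in^2}
 \le\frac{n-f_g}{n^2}.
\]
These two bounds are the two terms of \eqref{eq:x}, so $y_{ig}\le x_{ig}$.
Good $g$ reaches Step~3 with probability
$1-\sum_jy_{jg}=\sum_j(x_{jg}-y_{jg})$. If this is zero, then $y_{ig}=x_{ig}$
for all $i$ and nothing remains to be done. Otherwise Step~3 adds exactly
$x_{ig}-y_{ig}$ to the probability that $i$ receives $g$.
\end{proof}

\subsection{The ex-post guarantee}

\begin{proposition}\label{prop:value}
In every outcome, each agent $i$ receives value at least $\TPS_i/5$.
\end{proposition}
\begin{proof}
An agent who is not a dummy receives a high good. A dummy agent receives a
good from each of her blocks, so Lemmas~\ref{lem:size} and~\ref{lem:value}
apply. Step~3 only adds goods.
\end{proof}

\subsection{Putting things together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
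Propositions~\ref{prop:truthful} and~\ref{prop:marginals} give TIE and ex-ante
envy-freeness. Proposition~\ref{prop:value} and $\TPS_i\ge\MMS_i$ give the
ex-post bounds. Appendix~\ref{app:poly} lists the lottery in polynomial time
and reweights it onto at most $m(n-1)+1$ of its allocations. The reweighted
lottery still implements $x$, so it keeps all these properties, and we take it
as the output.
\end{proof}

\section{Discussion}

Ma, Tao, and Wang show that the popular-set constraints cannot simply be
deleted from their construction~\cite[Section~6.2]{MTW26}. In their example, a
dummy agent sees her valuable low goods reserved for others while her high
goods are free. She cannot take the free goods, because the matching has
already spent all her probability on them. Our matching spends only the first
term of \eqref{eq:x}. The second term remains available on high and low goods
alike, so only the number of unavailable goods matters.

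We have not tried to optimize the running time, which is a polynomial of high
degree. We also do not know the best constant, either for the rule
\eqref{eq:x} or for TIE mechanisms in general.

\appendix
\section{Polynomial implementation}\label{app:poly}

By \eqref{eq:tps}, the graph $G$ can be built in polynomial time. Everything
after that depends only on the rankings and deficiencies, so the procedure
below also defines the mechanism for real values.

\subsection{A short list of colorings}

Along a walk that switches random chains, the sums in \eqref{eq:switch}
telescope in expectation, whether or not the walk mixes. A greedy walk does
nearly as well.

\begin{lemma}\label{lem:walk}
In deterministic polynomial time, one can compute a list of $n^8m$ colorings
such that a uniformly random entry of the list has a balanced distribution.
\end{lemma}
\begin{proof}
Let $L=n^3$, $p=n^2m$, and $R=L^2p$. The vector $Y(\chi)=(Y_{eg}(\chi))_{e,g}$
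has at most $p$ coordinates. There are at most $2n$ left vertices, so a
coloring has at most $2n\binom n2\le L$ chains. Form a list of exactly $L$
\emph{neighbors} of $\chi$ by taking $\chi^C$ for each chain $C$ and padding
with copies of $\chi$. Let $\bar Y(\chi)$ be the average of $Y$ over the
neighbors. The sum in \eqref{eq:switch} is then the $(e,g)$ coordinate of
$L\,(Y(\chi)-\bar Y(\chi))$.

Start with any coloring $\chi_0$ and with $S_0=0$. For $0\le j<R$, choose a
neighbor $\chi_{j+1}$ of $\chi_j$ such that
$z_j=Y(\chi_{j+1})-\bar Y(\chi_j)$ satisfies $\langle S_j,z_j\rangle\le0$, and
put $S_{j+1}=S_j+z_j$. Such a neighbor exists because this inner product
averages to zero over the neighbors. The coordinates of $z_j$ lie in $[-1,1]$,
so $\|S_{j+1}\|_2^2\le\|S_j\|_2^2+p$, and hence $\|S_R\|_2\le\sqrt{Rp}=Lp$.
Every coordinate of
\[
 \frac1R\sum_{j<R}L\bigl(Y(\chi_j)-\bar Y(\chi_j)\bigr)
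 =\frac{S_R+Y(\chi_0)-Y(\chi_R)}{Lp}
\]
is therefore at most $2$. Averaging \eqref{eq:switch} over
$\chi_0,\ldots,\chi_{R-1}$ gives $\E[K_{eg}]\le n-f_g+1$, which is at most
$2(n-f_g)$ if $f_g<n$. If $f_g=n$, then $g$ is never free and $K_{eg}=0$.
\end{proof}

\subsection{An explicit lottery with small support}

Run the mechanism of Section~\ref{sec:mechanism} with this list. Enumerating
the triples $(\chi,c,d)$ and applying Theorem~\ref{thm:bvn} to each one lists
the outcomes of Steps~1 and~2 with their probabilities, and hence computes
$y$, in polynomial time.

Step~3 does not need independence between goods. For each unassigned good, cut
$[0,1)$ into $n$ intervals whose lengths are its assignment probabilities, and
let one uniform point decide all goods. There are at most $m(n-1)$ cut points,
so each outcome has at most $m(n-1)+1$ completions. We obtain a polynomially
long list of complete allocations, all satisfying
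Proposition~\ref{prop:value}, over which the system
\[
 \lambda\ge0,\qquad \sum_A\lambda_A=1,\qquad
 \sum_{A:\,g\in A_i}\lambda_A=x_{ig}\quad(1\le i<n,\ g\in M)
\]
is feasible. The system has $m(n-1)+1$ equations, so a basic feasible solution
has at most that many nonzero entries, and linear programming finds one in
polynomial time. The equations for $i=n$ hold as well, because every
allocation assigns every good. This solution is the required lottery.

\end{document}
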